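\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{mydef}{Definition}
\newtheorem{problem}{Problem}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Designing Resilient Linear Systems\\ with Prescribed Actuator Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An actuator that escapes the authority of the controller can push against the others at full strength. Designers seldom choose the directions in which actuators act, but they can limit their ranges. We determine how many actuators in general position guarantee that such limits can make a linear system resilient to the loss of any $p$ of them. We treat every drift matrix whose spectrum lies on the imaginary axis, a necessary condition for resilience. Suppose it has $\nu$ real Jordan blocks and $q$ distinct frequencies. Under a joint energy bound on the inputs, the answer is exactly $2p\nu-q+1$, plus one when $q=1$ and $\min(p,\nu)=1$. If a safety margin independent of the directions is required, the answer is exactly $2p\nu+1$, both under the energy bound and when each actuator has its own symmetric amplitude bound. Here resilience means reaching any target exactly, with a control that may depend on the whole undesirable input. For the same designs, a causal linear controller with any prescribed delay arrives within a fixed distance of any target.
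\end{abstract}

\noindent\textbf{\textit{Index terms---}} Linear systems, Loss of control authority, Redundancy, Control design, Matrix scaling.

\section{Introduction}

A spare actuator protects a system against an actuator that stops. Much more is needed against one that keeps running out of control. Bouvier and Ornik \cite{BO} asked how much redundancy this second malfunction requires. For driftless systems with $n$ states and inputs of bounded energy, they proved that withstanding one loss takes $2n+1$ actuators. They built systems with $2pn+1$ actuators that withstand $p$ losses, and found smaller examples for $p=2$. They left systems with drift and individual amplitude bounds as directions for future work.

These counts assume that the designer picks the entire control matrix. The fighter jet studied in \cite{BO} offered no such freedom, since its airframe fixes the direction of each actuator. It was made resilient by cutting the range of its thrust vectoring to $1.4\%$. We call this operation \emph{derating}, and we ask how many actuators guarantee that it succeeds.

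Later work characterizes the resilience of a given system under amplitude bounds and causal control \cite{BO23}, accounts for actuation delays \cite{delay}, and estimates the energy cost of a malfunction \cite{energy}. It does not address this design question. Robust actuator selection \cite{Pequito,Ballotta} does count actuators for systems with drift, but its faulty actuators are simply removed.

This paper makes three contributions. All concern drift matrices with spectrum on the imaginary axis, and the first two concern actuators in general position. First, we find the exact number of actuators guaranteeing that derating succeeds under the energy bound of \cite{BO} (Theorem~\ref{thm:count}). It depends only on $p$, on the number $\nu$ of real Jordan blocks and on the number of frequencies, so it can be far below $n$. Second, we show that a uniform safety margin is guaranteed exactly from $2p\nu+1$ actuators on, under energy bounds and under amplitude bounds (Theorem~\ref{thm:margin}). Without drift $\nu=n$, so the number $2pn+1$ of \cite{BO} is the exact answer to this question. Third, we construct the controllers (Theorem~\ref{thm:control}). Exact arrival uses a finite preview of the undesirable input, while a causal controller arrives with a bounded error.

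Several of our tools have a history. For a single matrix, Lemma~\ref{lem:balance} is the radial isotropic position of Barthe \cite{Barthe} and Forster \cite{Forster}, and it is close to the reweighting of Cohen et al.\ \cite{Cohen}. Our sufficient conditions for driftless systems with bounded energy follow quickly from these works and \cite{BO}. Weights are also used to protect $\ell_1$ regression against outliers \cite{Giloni}. Proposition~\ref{prop:det} adapts the maximal determinant proof of Auerbach's lemma \cite{LT}, and Lemma~\ref{lem:forest} uses a forest argument familiar in tropical convexity \cite{DS}. The new difficulty with drift is that one choice of ranges must serve all modes at once, and that under amplitude bounds resonant modes interfere.

Section~\ref{sec:problem} states the problems and Section~\ref{sec:test} gives resilience conditions with drift. Sections~\ref{sec:count} and~\ref{sec:margin} establish the two counts. Section~\ref{sec:control} builds the control laws, and Section~\ref{sec:examples} treats a spacecraft and the jet of \cite{BO}.

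\medskip
\textit{Notation:} We write $[m]=\{1,\dots,m\}$ and $S^c=[m]\setminus S$, and $y_S$ is the restriction of a vector $y$ to $S$. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. For a scalar function on $\R$, $\|f\|_\infty=\sup_t|f(t)|$. The conjugate transpose of $M$ is $M^*$, and $M\succ0$ (resp.\ $M\succeq0$) means that $M$ is positive definite (resp.\ semidefinite).

\section{Problem Statement}\label{sec:problem}

Let $\dot x=Ax+\bar B\bar u$, with $A\in\R^{n\times n}$ and $\bar B=[b_1\ \cdots\ b_m]\in\R^{n\times m}$. Fix $1\le p<m$. When a set $S$ of $p$ actuators is lost, their columns form a matrix $C$, the others form $B$, and
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu+Cw,\qquad x(0)=x_0 .
\end{equation}
We measure $u$ and $w$ in $\mathcal L_r$ with $r\in\{2,\infty\}$. The case $r=2$ is the joint \emph{energy bound} of \cite{BO}. For $r=\infty$ we set $\|u\|_{\mathcal L_\infty}=\max_j\operatorname{ess\,sup}_t|u_j(t)|$, which gives each actuator its own \emph{amplitude bound}.

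\begin{mydef}\label{def:res}
The system \emph{withstands magnitude} $\gamma\ge0$ if, for every $S$ of size $p$ and all $x_0,x_{goal}\in\R^n$, there is $T>0$ with the following property. For each $w$ with $\|w\|_{\mathcal L_r}\le\gamma$, some $u$ with $\|u\|_{\mathcal L_r}\le1$ yields $x(T)=x_{goal}$. The system is \emph{$p$-resilient} if it withstands magnitude $1$. Its \emph{margin} $\gamma_r(A,\bar B)$ is the supremum of the magnitudes it withstands, or $0$ if there are none.
\end{mydef}

As in the definition of resilient reachability at time $T$ in \cite{BO}, the time is fixed before $w$, and $u$ may depend on the whole signal $w$. The definition of \cite{BO23} differs on both points.

Let $vA=\lambda v$ with $v\ne0$. If $\Re\lambda<0$, then $vx$ is bounded on the set reachable from the origin. If $\Re\lambda>0$, states with large $|vx_0|$ cannot be brought to the origin. Resilience is impossible in both cases, so \textbf{we assume throughout that all eigenvalues of $A$ lie on the imaginary axis.}

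Let $\Omega$ be the set of $\omega\ge0$ such that $\ii\omega$ is an eigenvalue. For $\omega\in\Omega$, let the $\mu_\omega$ rows of $V_\omega$ be a basis of the left eigenspace, so that $V_\omega A=\ii\omega V_\omega$. Scalars are real for $\omega=0$ and complex otherwise. Set
\[
q=|\Omega|,\qquad \nu=\sum_{\omega\in\Omega}\mu_\omega,\qquad M_\omega=V_\omega\bar B .
\]
Thus $\nu$ counts the blocks in the real Jordan form of $A$. The row space of the \emph{modal matrix} $M_\omega$ is denoted $Y_\omega$. By the Hautus test \cite{Hautus}, $(A,\bar B)$ is controllable if and only if each $M_\omega$ has rank $\mu_\omega$. We therefore always take $m\ge\max_\omega\mu_\omega$.

\begin{mydef}
The matrix $\bar B$ is in \emph{general position} if, for each $\omega$, any $\mu_\omega$ columns of $M_\omega$ are independent. A \emph{derating} replaces $\bar B$ by $\bar BD$, where $D$ is diagonal with entries in $(0,1]$.
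\end{mydef}

The rows of $V_0$ and of $\Re V_\omega,\Im V_\omega$ for $\omega>0$ are independent. Hence any family of modal matrices arises from some $\bar B$, and general position holds on an open dense set. A derating is a physical limit, so it also binds a faulty actuator. Definition~\ref{def:res} is unchanged when $\bar B$ is multiplied by a positive scalar, so we may use any positive diagonal $D$.

\begin{problem}\label{pb:count}
Under the energy bound, for which $m$ can every $\bar B$ in general position be made $p$-resilient by derating?
\end{problem}

A margin barely above $1$ is lost as soon as a faulty actuator slightly exceeds its rating. We thus also study the \emph{guaranteed margin}
\[
\Gamma_r=\inf_{\bar B}\ \sup_D\ \gamma_r(A,\bar BD),
\]
where $\bar B\in\R^{n\times m}$ ranges over the matrices in general position.

\begin{problem}\label{pb:margin}
For which $m$ is $\Gamma_r>1$, and which control laws achieve this?
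\end{problem}

\section{Resilience Conditions with Drift}\label{sec:test}

For $h\in\R^n$, let $y^h(t)=h^\top e^{At}\bar B$. Let $E$ be the space of vectors $h$ of the form $h^\top=\Re\sum_\omega c_\omega V_\omega$. For $h\in E$,
\begin{equation}\label{eq:trig}
y^h(t)=\Re\sum_{\omega\in\Omega}e^{\ii\omega t}y_\omega,\qquad y_\omega=c_\omega M_\omega\in Y_\omega .
\end{equation}
We begin with a necessary condition.

\begin{prop}\label{prop:nec}
Suppose that the system withstands magnitude $\gamma$. Let $|S|=p$ and $0\ne y\in Y_\omega$. If $r=2$, then $\gamma\|y_S\|<\|y_{S^c}\|$. If $r=\infty$ and $y$ is real, then $\gamma\|y_S\|_1\le\|y_{S^c}\|_1$.
\end{prop}
\begin{proof}
Write $y=v\bar B$ with $vA=\ii\omega v$. Take $x_0=0$, a target with $vx_{goal}\ne0$, and the corresponding $T$. For any $h$,
\[
h^\top x(T)=\int_0^T\big(y^h_{S^c}(T-t)u(t)+y^h_S(T-t)w(t)\big)\,dt .
\]
Choosing the worst $w$ for $h$ and for $-h$ gives $|h^\top x_{goal}|+\gamma\|y^h_S\|_*\le\|y^h_{S^c}\|_*$, where $\|\cdot\|_*$ is the norm dual to $\mathcal L_r$ on $[0,T]$. For $h^\top=\Re v$ and $h^\top=\Im v$, the function $y^h$ is the real and the imaginary part of $e^{\ii\omega t}y$. If $r=2$, we square and add these two inequalities to get $\gamma^2T\|y_S\|^2<T\|y_{S^c}\|^2$. If $r=\infty$ and $y$ is real, we divide the first by $\int_0^T|\cos\omega t|\,dt$.
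\end{proof}

For the converse, let $g>0$ and call $S$ \emph{$g$-dominated} if
\begin{align}
\|y_S\|&\le g\|y_{S^c}\| &&\text{for all }\omega\in\Omega,\ y\in Y_\omega &&(r=2),\label{eq:dom2}\\
p\,\|y^h_j\|_\infty&\le g\sum_{i\notin S}\|y^h_i\|_\infty &&\text{for all } j\in S,\ h\in E &&(r=\infty).\label{eq:dominf}
\end{align}

\begin{prop}\label{prop:suf}
If $(A,\bar B)$ is controllable and every $S$ of size $p$ is $g$-dominated, then $\gamma_r(A,\bar B)\ge1/g$.
\end{prop}

This follows from Theorem~\ref{thm:control}(b), whose proof in Section~\ref{sec:control} uses nothing from Sections~\ref{sec:count} and~\ref{sec:margin}. We can now extend the driftless test $BB^\top-CC^\top\succ0$ of \cite{BO}.

\begin{thm}\label{thm:test}
Under the energy bound, the system is $p$-resilient if and only if
\[
F_{\omega,S}:=V_\omega\big(BB^\top-CC^\top\big)V_\omega^*\succ0\qquad\text{for all }\omega\in\Omega\text{ and }|S|=p .
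\]
\end{thm}
\begin{proof}
For $y=cM_\omega$ we have $cF_{\omega,S}c^*=\|y_{S^c}\|^2-\|y_S\|^2$. A resilient system is controllable, so $c\neq0$ implies $y\ne0$, and Proposition~\ref{prop:nec} gives necessity. Conversely, $F_{\omega,S}\succ0$ forces $M_\omega$ to have rank $\mu_\omega$. By compactness \eqref{eq:dom2} holds with some $g<1$, and Proposition~\ref{prop:suf} applies.
\end{proof}

\section{Minimal Number of Actuators}\label{sec:count}

\subsection{Balancing the actuators}

If $a_{\omega j}$ is column $j$ of $M_\omega$, its \emph{leverage} is $\ell_{\omega j}=a_{\omega j}^*(M_\omega M_\omega^*)^{-1}a_{\omega j}$. After making the rows of $M_\omega$ orthonormal, one sees that
\begin{equation}\label{eq:lev}
\ell_{\omega j}=\max_{0\ne y\in Y_\omega}\frac{|y_j|^2}{\|y\|^2},\qquad \sum_j\ell_{\omega j}=\mu_\omega .
\end{equation}

\begin{lem}\label{lem:balance}
If $\bar B$ is in general position and $m>\nu$, some derating gives $\sum_\omega\ell_{\omega j}=\nu/m$ for every $j$.
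\end{lem}
\begin{proof}
For $t\in\R^m$ let
\[
\Phi(t)=\sum_\omega\log\det\Big(\sum_je^{t_j}a_{\omega j}a_{\omega j}^*\Big)-\frac\nu m\sum_jt_j .
\]
Adding a constant to all $t_j$ leaves $\Phi$ unchanged. Let $J$ index the $\nu$ largest coordinates of $t$, and split it into one block of size $\mu_\omega$ per mode. Keep only the term of that block in the Cauchy--Binet expansion of each determinant. For a constant $c$ independent of $t$, we get
\[
\Phi(t)+c\ \ge\ \sum_{j\in J}t_j-\frac\nu m\sum_jt_j=\frac1m\sum_{i\in J,\,j\notin J}(t_i-t_j)\ \ge\ \frac{\max_j t_j-\min_j t_j}{m}.
\]
Hence $\Phi$ has a minimizer. There, $\nabla\Phi=0$ is the claim for $D_{jj}=e^{t_j/2}$.
\end{proof}

For the matrix $\bar BD$, each $F_{\omega,S}$ is a linear function $F_{\omega,S}(\sigma)$ of the squares $\sigma_j=D_{jj}^2$. Let $d_\omega=2p\mu_\omega$.

\begin{lem}\label{lem:onemode}
Let $\bar B$ be in general position, $\omega\in\Omega$, and $U\subseteq[m]$ with $|U|\ge d_\omega$. There is $\sigma\ge0$ with support exactly $U$ such that $F_{\omega,S}(\sigma)\succeq0$ for all $|S|=p$. These matrices are all positive definite if $|U|>d_\omega$ or if $\min(p,\mu_\omega)\ge2$.
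\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:balance} to the single mode $\omega$ and the columns in $U$. In a suitable basis, the scaled columns $a_j$, $j\in U$, satisfy $\sum a_ja_j^*=I$ and $\|a_j\|^2=\mu_\omega/|U|\le1/(2p)$. Then $F_{\omega,S}=I-2\sum_{j\in S\cap U}a_ja_j^*\succeq0$. This matrix is singular only if $|U|=d_\omega$ and $p$ of the $a_j$ are collinear. General position excludes the latter when $p,\mu_\omega\ge2$.
\end{proof}

\subsection{Unfavorable directions}

For any given size, let $G_L$ be the matrix with entries $L^{\eta_{ij}}$, where the $\eta_{ij}$ are distinct powers of $2$. In the next two lemmas, the diagonal matrices are nonnegative and nonzero.

\begin{lem}\label{lem:forest}
For large $L$, all minors of $G_L$ are nonzero. Take any sequence $L\to\infty$ and any diagonal matrices $D_L$, and divide each row of $G_LD_L$ by its largest entry. A subsequence converges to a nonnegative matrix $G$ with no zero row. The bipartite graph joining row $i$ to column $j$ when $G_{ij}\neq0$ is a forest.
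\end{lem}
\begin{proof}
Different sets of exponents have different sums, so the terms of a minor have different degrees in $L$. The limit $G$ exists by compactness, and each of its rows has maximum $1$. Along a cycle, divide the product of the entries on the odd edges by that on the even edges. This ratio is unaffected by row and column scalings and equals $L^\eta$ with $\eta\ne0$. It tends to $0$ or $\infty$, so the entries of the cycle cannot all have nonzero limits.
\end{proof}

\begin{lem}\label{lem:bad}
Let $G_L$ have $\mu$ rows and fewer than $2p\mu$ columns, with $L$ large. For every diagonal $D$, there are a vector $y$ in the row space of $G_LD$ and a set $S$ with $|S|\le p$ such that $\|y_S\|>\|y_{S^c}\|$.
\end{lem}
\begin{proof}
Otherwise Lemma~\ref{lem:forest} yields a limit $G$ whose row space satisfies $\|y_S\|\le\|y_{S^c}\|$ whenever $|S|\le p$. Each row then has at least $2p$ nonzero entries, and if it has exactly $2p$ they are equal.

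Suppose that a row $y$ with exactly $2p$ nonzero entries shares a column $j$ with another row $y'$. They share no other column, as the graph is a forest. Choose $p$ indices in the support of $y$, including $j$, to form $S$. For $z=y+\delta y'$ with small $\delta>0$,
\[
\|z_S\|^2-\|z_{S^c}\|^2=2\delta y_jy'_j+O(\delta^2)>0,
\]
a contradiction. So a tree containing $k\ge2$ rows has at least $(2p+1)k$ edges, hence at least $2pk+1$ columns. A tree with one row has at least $2p$ columns. In total $G$ has at least $2p\mu$ columns, contrary to the hypothesis.
\end{proof}

\subsection{The exact count}

We now solve Problem~\ref{pb:count}. The idea is that a certificate of failure for the mode $\omega$ can account for only $d_\omega-1$ actuators.

\begin{thm}\label{thm:count}
Let $A$ have its spectrum on the imaginary axis, and let
\[
m^*=\begin{cases}2p\nu+1&\text{if } q=1\text{ and }\min(p,\nu)=1,\\ 2p\nu-q+1&\text{otherwise.}\end{cases}
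\]
If $m\ge m^*$, every $\bar B\in\R^{n\times m}$ in general position has a derating that is $p$-resilient under the energy bound. If $m<m^*$, there is a nonempty open set of matrices that have no such derating.
\end{thm}
\begin{proof}
Suppose that $\bar B$ is in general position and has no resilient derating. We show that $m<m^*$. By Theorem~\ref{thm:test} and continuity, no $\sigma\ge0$ makes all the $F_{\omega,S}(\sigma)$ positive definite. We separate the convex cone of these tuples from the open cone of positive definite tuples. This gives matrices $Z_{\omega,S}\succeq0$, not all zero, such that the vectors $\lambda_\omega\in\R^m$ defined by
\[
\lambda_\omega^\top\sigma=\sum_S\operatorname{Tr}\big(Z_{\omega,S}F_{\omega,S}(\sigma)\big)
\]
satisfy $\sum_\omega\lambda_\omega\le0$ in every coordinate. Discard the modes whose $Z_{\omega,S}$ all vanish. For the others, let $U_\omega=\{j:\lambda_{\omega j}\le0\}$, and call $\omega$ \emph{small} if $|U_\omega|<d_\omega$.

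If $\omega$ is not small, take $\sigma$ from Lemma~\ref{lem:onemode} with $U=U_\omega$. The lemma gives $\lambda_\omega^\top\sigma\ge0$, so $\lambda_\omega$ vanishes on $U_\omega$. Thus $\lambda_\omega\ge0$ and $\lambda_\omega^\top\sigma=0$. The matrices $F_{\omega,S}(\sigma)$ are then not all positive definite, so $|U_\omega|=d_\omega$ and $\min(p,\mu_\omega)=1$.

If there are small modes, the sum of their $\lambda_\omega$ is therefore nonpositive. Their sets $U_\omega$ cover $[m]$, and
\[
m\le\sum_{\omega\in\Omega}(d_\omega-1)=2p\nu-q<m^* .
\]
If there are none, each remaining $\lambda_\omega$ is zero. For such a mode, $m=|U_\omega|=d_\omega$ and $\min(p,\mu_\omega)=1$. When $q\ge2$ we have $d_\omega\le2p\nu-q<m^*$. When $q=1$ we have $m=2p\nu$ and $m^*=2p\nu+1$. This proves the first claim.

Now let $m\le2p\nu-q$. Split $[m]$ into possibly empty sets $U_\omega$ with $|U_\omega|<d_\omega$. Choose $\bar B_0$ so that each $M_\omega$ is the matrix of Lemma~\ref{lem:bad} on the columns $U_\omega$, and zero elsewhere. Suppose that matrices $\bar B_k\to\bar B_0$ have resilient deratings $D_k$, normalized to have largest entry $1$. A subsequence of $D_k$ converges to some $D\neq0$, and all the $F_{\omega,S}$ of $\bar B_0D$ are positive semidefinite. The same then holds for $|S|<p$. Since $D$ is nonzero on some $U_\omega$, this contradicts Lemma~\ref{lem:bad}. So no matrix near $\bar B_0$ has a resilient derating.

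The remaining case is $q=1$, $\min(p,\nu)=1$ and $m=2p\nu$, where no system is resilient. Indeed, if $p=1$, some leverage is at least $1/2$ by \eqref{eq:lev}, which is the argument of \cite{BO}. If $\nu=1$, the $p$ largest of the $2p$ entries of $M_\omega$ carry at least half of its squared norm.
\end{proof}

For example, $k\ge2$ oscillators with distinct frequencies have $2k$ states, and any $k+1$ actuators in general position can be derated to withstand one loss. For $A=0$ and $n,p\ge2$, the count is $2pn$. In particular, $2$-resilient matrices of size $n\times4n$ exist for all $n\ge2$, whereas \cite{BO} expected none for $n\le5$.

\section{Guaranteed Margin}\label{sec:margin}

Under amplitude bounds the modes cannot be treated one at a time, because adding a third harmonic can lower the peak of a sinusoid. The following inequality shows that a balanced system loses nothing to this effect. It is proved in the Appendix.

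\begin{lem}\label{lem:harm}
Let $\zeta=(\zeta_\omega)$ be a nonnegative unit vector indexed by finitely many distinct frequencies $\omega\ge0$. There are numbers $\delta_\omega\ge0$ with $\sum_\omega\delta_\omega\ge1$ such that
\[
N(z):=\sup_t\Big|\Re\sum_\omega\zeta_\omega z_\omega e^{\ii\omega t}\Big|\ \ge\ \sum_\omega\delta_\omega|z_\omega|^2
\]
for every complex vector $z$ with $\|z\|\le1$ whose entry at frequency $0$, if present, is real.
\end{lem}

\begin{prop}\label{prop:share}
Let $(A,\bar B)$ be controllable, with $\sum_\omega\ell_{\omega j}\le\alpha<1/p$ for all $j$. Then both $\gamma_2(A,\bar B)^2$ and $\gamma_\infty(A,\bar B)$ are at least $\frac1{p\alpha}-1$.
\end{prop}
\begin{proof}
By \eqref{eq:lev}, $\|y_S\|^2\le p\alpha\|y\|^2$ on each $Y_\omega$. So \eqref{eq:dom2} holds with $g^2=p\alpha/(1-p\alpha)$.

For $r=\infty$, consider a nonzero function \eqref{eq:trig}. Drop its zero terms and scale it so that $\zeta_\omega=\|y_\omega\|$ defines a unit vector. For each actuator $j$, let $z_j$ have entries $z_{j\omega}=y_{\omega j}/(\sqrt\alpha\,\zeta_\omega)$. Then $\|z_j\|\le1$ by \eqref{eq:lev}, while $\sum_j|z_{j\omega}|^2=1/\alpha$ and $\|y^h_j\|_\infty=\sqrt\alpha\,N(z_j)$. The Cauchy--Schwarz inequality gives $N(z_j)\le1$, and Lemma~\ref{lem:harm} gives $\sum_iN(z_i)\ge1/\alpha$. Hence
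\begin{equation}\label{eq:share}
\|y^h_j\|_\infty\le\alpha\sum_{i=1}^m\|y^h_i\|_\infty\qquad\text{for all } j\in[m],\ h\in E .
\end{equation}
The actuators outside $S$ thus carry at least a fraction $1-p\alpha$ of the sum, and \eqref{eq:dominf} holds with $g=p\alpha/(1-p\alpha)$. Proposition~\ref{prop:suf} concludes in both cases.
\end{proof}

Call $A$ \emph{nonresonant} if no ratio of two distinct positive frequencies in $\Omega$ is an odd integer. For such systems, another derating improves the amplitude guarantee.

\begin{prop}\label{prop:det}
Let $A$ be nonresonant and $\bar B$ be in general position, with $m\ge k\nu+1$ for an integer $k\ge p$. Some derating has $\gamma_\infty\ge\frac{k+1}p-1$.
\end{prop}
\begin{proof}
It suffices to obtain \eqref{eq:share} with $\alpha=1/(k+1)$. First let $m=k\nu+1$. An \emph{allocation omitting $j$} splits the other actuators into blocks $J_{\omega l}$ of size $\mu_\omega$, for $\omega\in\Omega$ and $l\in[k]$. Its weight is the product of the absolute determinants of the submatrices of $M_\omega$ with columns $J_{\omega l}$. Let $\Delta_j>0$ be the largest such weight, and take $D_{jj}=\Delta_j$.

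After this derating, the best weight among allocations omitting $j$ is $\prod_i\Delta_i$, whatever $j$ is. Fix $j$ and a best allocation omitting it. Exchanging $j$ with a member of a block cannot increase the weight. By Cramer's rule, $a_{\omega j}$ is a combination of the columns in $J_{\omega l}$ with coefficients of modulus at most $1$. In \eqref{eq:trig} we thus have
\begin{equation}\label{eq:block}
|y_{\omega j}|\le\sum_{i\in J_{\omega l}}|y_{\omega i}|\qquad\text{for all }\omega\text{ and } l .
\end{equation}

Next, $|y_{\omega i}|\le\|y^h_i\|_\infty$. For $\omega=0$, take a time average. For $\omega>0$, pick $t_0$ with $e^{\ii\omega t_0}y_{\omega i}=|y_{\omega i}|$ and average $(-1)^sy_i^h(t_0+s\pi/\omega)$ over $s=0,1,2,\dots$. Any other frequency $\omega'$ contributes a geometric sequence of ratio $-e^{\ii\pi\omega'/\omega}\neq1$, whose average is zero.

Summing \eqref{eq:block} over the disjoint blocks now gives $k\|y^h_j\|_\infty\le\sum_{i\ne j}\|y^h_i\|_\infty$, as required. If $m>k\nu+1$, apply this to the first $k\nu+1$ actuators. The sum of their $\|y_i^h\|_\infty$ is a norm on $E$, so \eqref{eq:share} holds for the others once their ranges are small enough.
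\end{proof}

We can now answer the first part of Problem~\ref{pb:margin}.

\begin{thm}\label{thm:margin}
Let $A$ have its spectrum on the imaginary axis. For $r=2$ and for $r=\infty$,
\[
\Gamma_r>1\quad\Longleftrightarrow\quad m\ge2p\nu+1 .
\]
More precisely, $\Gamma_r=0$ if $m\le p\nu$. If $m>p\nu$, both $\Gamma_2^2$ and $\Gamma_\infty$ lie in the interval
\[
\Big[\ \frac{m}{p\nu}-1,\ \ \frac{\lceil m/\nu\rceil}{p}-1\ \Big],
\]
and $\Gamma_\infty$ equals its right endpoint when $A$ is nonresonant.
\end{thm}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:balance} and Proposition~\ref{prop:share}. Its nonresonant improvement is Proposition~\ref{prop:det} with $k=\lceil m/\nu\rceil-1$.

For the upper bound, let $0<\gamma<\Gamma_r$. Choose $\bar B_L$ whose stacked modal matrices form $G_L\in\R^{\nu\times m}$. For large $L$ it is in general position, so some $\bar B_LD_L$ withstands magnitude $\gamma$. The rows of the limit $G$ in Lemma~\ref{lem:forest} inherit the inequalities of Proposition~\ref{prop:nec} in non-strict form. A forest on $m+\nu$ vertices has at most $m+\nu-1$ edges, so some row $y$ has at most $\lceil m/\nu\rceil$ nonzero entries. Let $S$ index its $p$ largest entries. If $m\le p\nu$, then $y_{S^c}=0$, a contradiction. Otherwise both $\|y_{S^c}\|^2/\|y_S\|^2$ and $\|y_{S^c}\|_1/\|y_S\|_1$ are at most $(\lceil m/\nu\rceil-p)/p$. This bounds $\gamma^2$ when $r=2$ and $\gamma$ when $r=\infty$.

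Finally, the left endpoint exceeds $1$ if $m>2p\nu$, and the right endpoint is at most $1$ if $m\le2p\nu$.
\end{proof}

As in the reweighting of \cite{Cohen}, few actuators need to be modified.

\begin{cor}
If $\bar B$ is in general position and $m\ge2p\nu+1$, then limiting at most $2p\nu$ actuators makes the system $p$-resilient under each of the two bounds.
\end{cor}
\begin{proof}
Take $\frac{\nu}{2p\nu+1}<\alpha<\frac1{2p}$. Since $\Phi$ is bounded below, $\Phi(t)-(\alpha-\nu/m)\sum_jt_j$ attains its minimum over $t\le0$. There $\sum_\omega\ell_{\omega j}\le\alpha$, with equality whenever $t_j<0$. The leverages sum to $\nu$, so at most $\nu/\alpha<2p\nu+1$ of the $t_j$ are negative. Proposition~\ref{prop:share} applies.
\end{proof}

\section{Control Synthesis}\label{sec:control}

With so few actuators, $Cw(t)$ need not lie in the range of $B$, so the instantaneous cancellation of \cite{BO} may be unavailable. The controller of \cite{delay} cancels the effect of $w$ after one fixed delay. We spread the cancellation over many delays.

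A \emph{filter} is a compactly supported $(m-p)\times p$ matrix $K$ of finite real measures. It acts by $(K*w)(t)=\int dK(\tau)\,w(t-\tau)$, signals being extended by zero. Its \emph{gain} is its operator norm on $\mathcal L_r$. It is \emph{cancelling} if
\begin{equation}\label{eq:cancel}
C+\int e^{-A\tau}B\,dK(\tau)=0 .
\end{equation}
When $(A,B)$ is controllable, there is $c>0$ such that
\begin{equation}\label{eq:obs}
\int_s^{s+1}\|h^\top e^{At}B\|\,dt\ge c\,\|h^\top e^{As}\|\qquad\text{for all } h\text{ and } s .
\end{equation}
The next lemma shows that the cost of cancellation depends only on eigenvectors. This is why the sizes of the Jordan blocks do not enter our counts.

\begin{lem}\label{lem:dual}
Let $(A,B)$ be controllable and $H\subset\R$ be a half-line. The set
\[
P=\Big\{h\in E:\ \sum_{i\notin S}\|y_i^h\|_\infty\le1\Big\}
\]
is compact. If $\rho>\max_{h\in P}h^\top x$, then $x=\sum_{i\notin S}\int e^{-A\tau}b_i\,dk_i(\tau)$ for some finitely supported measures $k_i$ on $H$, each of total variation at most $\rho$.
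\end{lem}
\begin{proof}
Let $\mathcal X$ be the set of vectors so representable with $\rho=1$. It is convex and symmetric, and it spans $\R^n$ by controllability. Its polar is therefore compact, and the gauge of $\mathcal X$ is the support function of this polar. It remains to identify the polar with $P$.

The polar consists of the $h$ with $\sum_{i\notin S}\sup_{\tau\in H}|y_i^h(-\tau)|\le1$. For such $h$, \eqref{eq:obs} shows that $h^\top e^{-A\tau}$ is bounded on $H$. Its component in each generalized eigenspace is a polynomial times a factor of modulus $1$. These polynomials must be constant, so $h\in E$. For $h\in E$, the functions $y_i^h$ are almost periodic, so their suprema on a half-line and on $\R$ agree.
\end{proof}

\begin{prop}\label{prop:filter}
Let $(A,\bar B)$ be controllable and $S$ be $g$-dominated. Then $(A,B)$ is controllable. For every $g'>g$, each half-line $H$ supports a cancelling filter of gain at most $g'$.
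\end{prop}
\begin{proof}
If a left eigenvector $v$ satisfies $vB=0$, domination gives $vC=0$. (For $r=\infty$, use $h^\top=\Re v$ and $h^\top=\Im v$.) This contradicts the controllability of $(A,\bar B)$, so $(A,B)$ passes the Hautus test.

Let $r=\infty$. For $j\in S$ and $h\in P$, \eqref{eq:dominf} gives $|h^\top b_j|=|y_j^h(0)|\le g/p$. Lemma~\ref{lem:dual}, applied to each $-b_j$, provides a cancelling filter whose entries have total variation at most $g'/p$. Each row has $p$ entries, so the gain is at most $g'$.

Let $r=2$. By \eqref{eq:dom2}, the map $cV_\omega B\mapsto-cV_\omega C$ has norm at most $g$. Extending it by zero on the orthogonal complement gives a matrix $K_\omega$ with $V_\omega C+V_\omega BK_\omega=0$ and $\|K_\omega\|\le g$. It is real for $\omega=0$. Set $K_{-\omega}=\overline{K_\omega}$. Let $K^L$ have the real density $\frac1L\sum_{\omega\in\Omega\cup-\Omega}e^{\ii\omega\tau}K_\omega$ on an interval of length $L$ in $H$. Its Fourier transform is
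\[
\widehat{K^L}(\xi)=\int e^{-\ii\xi\tau}dK^L(\tau)=\sum_{\omega\in\Omega\cup-\Omega}\varphi(\xi-\omega)K_\omega,
\]
where $\varphi(0)=1$ and $|\varphi(\xi)|\le\min\{1,2/(L|\xi|)\}$. Uniformly in $\xi$, all terms but the one with $\omega$ nearest to $\xi$ are $O(1/L)$. So $K^L$ has gain at most $g+O(1/L)$. The residual $X=C+\int e^{-A\tau}B\,dK^L$ satisfies
\[
V_\omega X=V_\omega C+V_\omega B\,\widehat{K^L}(\omega)=O(1/L).
\]
Hence $h^\top X=O(1/L)$ uniformly on $P$. By Lemma~\ref{lem:dual}, adding a filter of total variation $O(1/L)$ supported in $H$ achieves \eqref{eq:cancel}. We take $L$ large.
\end{proof}

\begin{thm}\label{thm:control}
Let $(A,\bar B)$ be controllable, $S$ be $g$-dominated, and $0\le\gamma<1/g$.
\begin{enumerate}
\item[(a)] For every delay $\tau_0\ge0$, there are a filter $K$ supported in $[\tau_0,\infty)$ and a constant $R$ with the following property. For all $x_0,x_{goal}$ and all large $T$, there is an open-loop control $u_0$ such that the causal law $u=u_0+K*w$ satisfies $\|u\|_{\mathcal L_r}\le1$ and $\|x(T)-x_{goal}\|\le R$ whenever $\|w\|_{\mathcal L_r}\le\gamma$.
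\item[(b)] There is $\tau_1>0$ such that, for all $x_0,x_{goal}$ and all large $T$, a law that reads $w$ at most $\tau_1$ ahead achieves $\|u\|_{\mathcal L_r}\le1$ and $x(T)=x_{goal}$ whenever $\|w\|_{\mathcal L_r}\le\gamma$.
\end{enumerate}
\end{thm}
\begin{proof}
Fix $g'>g$ and $\varepsilon>0$ with $g'\gamma+2\varepsilon<1$.

We first recall why small controls suffice when $w=0$ (see \cite{Brammer} for $r=\infty$). The states reachable from the origin in some time with $\|u\|_{\mathcal L_r}\le\varepsilon$ form a convex set. Its support function at $h$ is $\varepsilon$ times the dual norm of $h^\top e^{At}B$ on $[0,\infty)$. If this is finite, \eqref{eq:obs} gives $h^\top e^{At}\to0$, so $h=0$. The set is therefore $\R^n$, and the same holds in reversed time. We steer $x_0$ to the origin, wait, and then steer to $x_{goal}$. For all large $T$, this gives $u_0$ of norm at most $2\varepsilon$, whose trajectory $x_{ref}$ ends at $x_{goal}$.

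(a) Take a cancelling filter $K$ of gain at most $g'$, supported in some $[\tau_0,\tau_1]$. Then $\|u\|_{\mathcal L_r}<1$ and
\[
x(t)-x_{ref}(t)=\int_0^te^{A(t-s)}\Big(C+\int_{[0,t-s]}e^{-A\tau}B\,dK(\tau)\Big)w(s)\,ds .
\]
By \eqref{eq:cancel}, the integrand vanishes when $t-s\ge\tau_1$. The deviation is thus bounded by a constant independent of $t$, $T$, $x_0$ and $x_{goal}$.

(b) Take cancelling filters $K^+$ and $K^-$ of gain at most $g'$, supported in $[0,\tau_1]$ and $[-\tau_1,0]$ for some $\tau_1>0$. Let $\theta(t)$ equal $0$ for $t\le\tau_1$, equal $\pi/2$ for $t\ge T-\tau_1$, and be affine in between. Set
\[
u_1=K^+*(w\cos^2\theta)+K^-*(w\sin^2\theta).
\]
Both terms are supported in $[0,T]$, so \eqref{eq:cancel} and Fubini's theorem give $\int_0^Te^{-At}(Bu_1+Cw)\,dt=0$. Hence $u=u_0+u_1$ reaches $x_{goal}$ exactly.

Multiplication by a function with Lipschitz constant $O(1/T)$ commutes with a fixed filter up to an operator of norm $O(1/T)$. Up to an error of norm $O(1/T)$, the signal $u_1$ thus equals each of
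\[
\cos^2\theta\,(K^+*w)+\sin^2\theta\,(K^-*w)\quad\text{and}\quad\cos\theta\,\big(K^+*(w\cos\theta)\big)+\sin\theta\,\big(K^-*(w\sin\theta)\big).
\]
For $r=\infty$, the first has norm at most $g'\gamma$. For $r=2$, the pointwise Cauchy--Schwarz inequality bounds the squared norm of the second by $g'^2\big(\|w\cos\theta\|_{\mathcal L_2}^2+\|w\sin\theta\|_{\mathcal L_2}^2\big)\le g'^2\gamma^2$. So $\|u\|_{\mathcal L_r}\le1$ for large $T$.
\end{proof}

This proves Proposition~\ref{prop:suf}. In every resilient design of Sections~\ref{sec:count} and~\ref{sec:margin}, all sets $S$ are $g$-dominated with $g<1$, so both laws apply with $\gamma=1$.

\section{Numerical Examples}\label{sec:examples}

\subsection{A spacecraft with three thrusters}

With unit orbital rate, the planar Clohessy--Wiltshire equations used in \cite{delay} read $\ddot x=3x+2\dot y+f_x$ and $\ddot y=-2\dot x+f_y$. For the state $(x,y,\dot x,\dot y)$ we find
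\[
\Omega=\{0,1\},\qquad V_0=(2,0,0,1),\qquad V_1=(-3\ii,0,1,-2\ii).
\]
Thus $\nu=q=2$, and $m^*=3$ for $p=1$.

Take three bidirectional thrusters with forces $(1,1)$, $(-1,1)$ and $(0,3)$. Since $M_0=(1,1,3)$, the loss of the third cannot be withstood. Limiting it to a third of its range gives $M_0=(1,1,1)$ and $M_1=(1-2\ii,\,-1-2\ii,\,-2\ii)$. Propositions~\ref{prop:nec} and~\ref{prop:suf} yield $\gamma_2^2=9/5$. Here $\|y_j^h\|_\infty=|y_{0j}|+|y_{1j}|$, so they also yield $\gamma_\infty\ge1+2/\sqrt5$. The spacecraft is $1$-resilient under both bounds, with fewer actuators than states.

\subsection{The driftless fighter jet}

The ADMIRE model of \cite[Section~6.3]{BO} has $A=0$ and the twelve columns
\begin{gather*}
(-2.7,\,7.1,\,\pm1.9),\quad(-1.0,\,-7.7,\,\pm1.1),\quad(-1.8,\,-13,\,\pm3.0),\\
(-0.8,\,-0.5,\,0),\quad(-4.3,\,-0.7,\,0),\quad(1.2,\,0,\,0),\quad(-113,\,-882,\,0),\\
(-1.9,\,0,\,-11),\quad(-71,\,1.2,\,-710).
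\end{gather*}
It was derated there to withstand one loss. We show that it can withstand two.

The four columns on the second line are coplanar, so general position fails, but the proof of Lemma~\ref{lem:balance} adapts. No two columns are collinear, and the plane $x_3=0$ contains four. Any other plane contains at most three columns from the first line, one from the second and two from the third. So if $t_{(1)}\ge\dots\ge t_{(12)}$ are the sorted coordinates of $t$, the first two columns in this order extend to a basis within the first seven. It follows that
\[
\Phi(t)+c\ \ge\ t_{(1)}+t_{(2)}+t_{(7)}-\tfrac14\sum_jt_j\ \ge\ \tfrac14\big(t_{(1)}-t_{(12)}\big).
\]
Some derating therefore makes all leverages equal to $1/4$. As no two columns are collinear, the proof of Lemma~\ref{lem:onemode} shows that this design is $2$-resilient under the energy bound. This is a statement about the driftless model: we have not checked that the jet's drift remains negligible after derating.

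\section{Conclusions and Future Work}

For every drift matrix compatible with resilience, we found how many actuators in general position guarantee that derating succeeds under an energy bound. We also found how many guarantee a uniform margin, under energy and amplitude bounds, and we built the corresponding controllers.

Three questions remain. When $\nu$ does not divide $m$, Theorem~\ref{thm:margin} locates $\Gamma_2^2$, and $\Gamma_\infty$ for resonant systems, only within an interval shorter than $1/p$. Next, we have not estimated the reach time or the causal error $R$, and both matter in practice. Finally, our actuators have symmetric ranges, so one-sided thrusters need a separate treatment.

\appendix
\section{Proof of Lemma~\ref{lem:harm}}

By homogeneity we may take $\|z\|=1$. Let $f(t)=\sum_\omega\zeta_\omega z_\omega e^{\ii\omega t}$, with constant term $c_0\in\R$. Write $N=N(z)$ and $s=\sum_\omega\zeta_\omega^2|z_\omega|^2$. Then $|f|\le1$, and the time average of $(\Re f)^2$ is $(s+c_0^2)/2$. With Jensen's inequality,
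\begin{equation}\label{eq:parseval}
N\ge\sqrt{s/2}\ge\sum_\omega\frac{\zeta_\omega}{\sqrt2}|z_\omega|^2 .
\end{equation}
If $\sum_\omega\zeta_\omega\ge\sqrt2$, we take $\delta_\omega=\zeta_\omega/\sqrt2$ and are done.

Otherwise the largest entry satisfies $\zeta_*\ge1/\sum_\omega\zeta_\omega>1/\sqrt2$. Write $\zeta_*=\cos\phi$ and $\beta=\sin\phi$, with $0\le\phi<\pi/4$. Set $\delta_*=1-\beta/\sqrt2$, and $\delta_\omega=\zeta_\omega/\sqrt2$ for the other frequencies. Their $\zeta_\omega$ sum to at least $\beta$, so $\sum_\omega\delta_\omega\ge1$. We must show that $Q:=\sum_\omega\delta_\omega|z_\omega|^2\le N$.

The point $(s,Q)$ is a convex combination of the points $(\zeta_\omega^2,\delta_\omega)$. Consider the line
\[
\Lambda(s)=\frac12+\frac{s-1/2}{1+\sqrt2\beta}.
\]
We have $\Lambda(\zeta_*^2)=\delta_*$. For the other frequencies $\zeta_\omega\le\beta$, and
\[
(1+\sqrt2\beta)\big(\Lambda(\zeta_\omega^2)-\delta_\omega\big)=(\beta-\zeta_\omega)\big(1/\sqrt2-\zeta_\omega\big)\ge0 .
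\]
So all convex combinations of these points lie on or below $\Lambda$.

\medskip
\emph{Case 1: $s\le1/2$.} The point $(s,Q)$ lies on a segment from a point on or below the concave curve $\sqrt{s/2}$ to the point $(\zeta_*^2,\delta_*)$. At abscissa $1/2$, this segment has height at most $\Lambda(1/2)=1/2$, so it is again on or below the curve. By concavity $Q\le\sqrt{s/2}\le N$.

\medskip
From now on $s>1/2$, so $N>1/2$ by \eqref{eq:parseval}. Write $|z_*|=\cos\psi$ with $\psi\in[0,\pi/2]$. Since $s\le\cos^2\phi\cos^2\psi+\sin^2\phi\sin^2\psi$, we have
\begin{equation}\label{eq:angles}
2s-1\le\cos2\phi\,\cos2\psi\le\cos^2(\phi+\psi),
\end{equation}
and in particular $\psi<\pi/4$. Evaluating $\Re f$ at a peak of the starred term, and bounding the others by Cauchy--Schwarz, gives
\begin{equation}\label{eq:peak}
N\ge\cos\phi\cos\psi-\sin\phi\sin\psi=\cos(\phi+\psi)>0 .
\end{equation}

\emph{Case 2: $s>1/2$ and $\phi\le\pi/12$.} We have $Q\le\delta_*\cos^2\psi+\frac{\beta}{\sqrt2}\sin^2\psi$. By \eqref{eq:peak},
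\[
N-Q\ge\sqrt{1-\beta^2}\cos\psi-\beta\sin\psi-\tfrac12-\tfrac12(1-\sqrt2\beta)\cos2\psi .
\]
The right side is concave in $\beta$, so it suffices to check the two endpoints. At $\beta=0$ it equals $\cos\psi-\cos^2\psi\ge0$. At $\phi=\pi/12$, with $\chi=\pi/4-\psi\in[0,\pi/4]$, it equals
\[
\sin\chi\,\Big(\frac{\sqrt3}2-\frac12\tan\frac\chi2-\frac{3-\sqrt3}2\cos\chi\Big)\ge(0.866-0.208-0.634)\sin\chi\ge0 .
\]

\emph{Case 3: $s>1/2$ and $\phi>\pi/12$.} Now $1+\sqrt2\beta>(1+\sqrt3)/2>1.366$. Since $Q\le\Lambda(s)$, it suffices to prove
\begin{equation}\label{eq:goal}
s\le\tfrac12+1.366\,\big(N-\tfrac12\big).
\end{equation}
If $2/3\le N\le1$, then \eqref{eq:angles} and \eqref{eq:peak} give $2s-1\le N^2\le\frac83(N-\frac12)$, which implies \eqref{eq:goal}.

Let $1/2<N<2/3$ and $\kappa=\pi/(2N)$. All frequencies of $f$ are nonnegative, so $f^k$ has average $c_0^k$, and $\cos(\kappa f)$ has average $\cos(\kappa c_0)$. Since $0\le\cos(\pi x/2)\le1-x^2$ on $[-1,1]$ and $|\Im f|\le1$,
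\[
\Re\cos(\kappa f)=\cos(\kappa\Re f)\cosh(\kappa\Im f)\le\Big(1-\frac{(\Re f)^2}{N^2}\Big)\cosh\kappa .
\]
Averaging gives
\[
1-\frac{\pi^2c_0^2}{8N^2}\le\cos(\kappa c_0)\le\Big(1-\frac{s+c_0^2}{2N^2}\Big)\cosh\kappa .
\]
As $\cosh\kappa>\cosh(3\pi/4)>\pi^2/4$, the terms in $c_0$ can be dropped, and $s\le2N^2(1-\sech\kappa)$.

The function $N\mapsto\sech(\pi/(2N))$ exceeds $0.187$ at $N=2/3$. Its derivative is at most $\frac4\pi\kappa^2e^{-\kappa}\le\frac{16}{\pi e^2}<0.7$. Hence $\sech\kappa\ge0.7N-0.28$, and
\[
s-\tfrac12-1.366\big(N-\tfrac12\big)\le W(N):=-1.4N^3+2.56N^2-1.366N+0.183 .
\]
The derivative $W'$ is concave, with $W'(1/2)=0.144$ and $W'(2/3)>0.18$. So $W$ increases on $[1/2,2/3]$, and $W(2/3)<-0.004$ proves \eqref{eq:goal}. \qed

\end{document}
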